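# A Short Proof of the Storage Capacity Bound for the Dilute Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hopfield model with $m$ independent unbiased patterns on $N$ neurons, each pair of which is connected independently with probability $p$. We give a short elementary proof that, if $m\le pN/20$, all patterns are surrounded by energy barriers of height proportional to $N$, except on an event of exponentially small probability. This contains the theorem of Bovier and Gayrard, which assumes $p\ge c[(\ln N)/N]^{1/2}$ and has a constant of at most about $0.027$ in place of $1/20$. The proof needs no further condition on $p$ and uses no eigenvalue estimates.

**KEY WORDS:** Hopfield model; random graphs; energy barriers; storage capacity.

## 1. INTRODUCTION

The Hopfield model [5] stores $m$ patterns of $N$ bits in the couplings of a spin system, with the aim of placing a deep valley of the energy near each of them. Replica computations [1] predict that a fully connected network achieves this up to $m\approx0.14N$. Newman [9] proved that for $m\le0.055N$ every pattern is, with high probability, enclosed by an energy barrier of height proportional to $N$. His constant has since been improved (see ref. 4 and the references there).

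Bovier and Gayrard [2] extended Newman's theorem to networks in which each connection is present only with probability $p$. For $p\ge c[(\ln N)/N]^{1/2}$ they obtained barriers when $m\le\alpha_cpN$, where $\alpha_c$ depends on $c$ and is at best about $0.027$. They fix the graph and average over the patterns. This leads to a Gaussian determinant, which they control by bounding the traces and largest eigenvalues of exponentially many random matrices simultaneously.

Komlós and Paturi [6] developed spectral estimates for associative memories on more general graphs. Löwe and Vermet [7] reached $p\ge \mathrm{const}\cdot(\ln N)/N$, using known theorems on the extreme eigenvalues of sparse random graphs. We follow here the account of these works in ref. 8, which also lists Talagrand [10] for the denser regime.

The purpose of this note is to show that no information on the graph is needed if the two averages are taken in the opposite order. For fixed patterns, an energy difference is a *linear* function of independent edge variables. Its mean is the energy difference of the fully connected model, and its variance is controlled by the lengths of the $N$ rows of the Hebb matrix. One scalar inequality takes care of both.

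Let us fix the notation, which is essentially that of ref. 2. The patterns $\xi^1,\dots,\xi^m\in\{-1,1\}^N$ have independent symmetric components. The matrix $M$ is symmetric and independent of the patterns. Its entries $M_{ij}$, $i\ge j$, are independent and equal $1$ with probability $p$ and $0$ otherwise. We write $\mathbb P_\xi$, $\mathbb P_M$ for the two laws, $\mathbb P$ for their product, and $\mathbb E_\xi$, $\mathbb E_M$, $\mathbb E$ for the expectations. The Hamiltonian is

$$
H_N(\sigma)=-\frac1{pN}\sum_{i,j=1}^NM_{ij}T_{ij}\sigma_i\sigma_j,
\qquad T_{ij}\equiv\sum_{\nu=1}^m\xi_i^\nu\xi_j^\nu
\tag{1.1}
$$

for $\sigma\in\{-1,1\}^N$, and $T$ is called the Hebb matrix. For $I\subset\{1,\dots,N\}$, let $\sigma_I$ be obtained from $\sigma$ by reversing the spins in $I$. The lowest energy on the Hamming sphere of radius $\lfloor\delta N\rfloor$ about $\sigma$ is

$$
h_N(\sigma,\delta)\equiv\min_{|I|=\lfloor\delta N\rfloor}H_N(\sigma_I).
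\tag{1.2}
$$

Our result is the following.

**Theorem 1.** *Put $\delta=1/400$, $\varepsilon=10^{-4}$ and $\gamma=1/16000$. For all $N$, all $0<p\le1$ and all $1\le m\le pN/20$,*

$$
\mathbb P_M\left[\mathbb P_\xi\left[\bigcap_{\mu=1}^m\{h_N(\xi^\mu,\delta)>H_N(\xi^\mu)+\varepsilon N\}\right]\ge1-e^{-\gamma N}\right]\ge1-2Ne^{-\gamma N}.
\tag{1.3}
$$

**Remark.** The constant $1/20$ exceeds the value of $\alpha_c$ in each of the cases (i)–(iii) of Theorem 1 of ref. 2. That theorem therefore follows in full, including the exponential rate of convergence. By the Borel–Cantelli lemma, so do its almost sure versions.

**Remark.** The hypothesis $1\le m\le pN/20$ can be met as soon as $pN\ge20$, so bounded mean degree is allowed. The graph then has isolated vertices, but their expected number is far below the radius $\delta N$ of the barrier.

**Remark.** The ingredients are not new. The union bound over the sphere and the estimate for the fully connected model (Lemma 3) go back to Newman [9]. Lemma 1 is the usual Gaussian linearization, and the computation in Lemma 2 is the one behind Bernstein's inequality. The idea of comparing $H_N$ with $\mathbb E_MH_N$ is due to Bovier and Gayrard [3], who bounded their difference uniformly in $\sigma$ in order to study the thermodynamics when $m/(pN)\to0$. What we add is to make this comparison for a single energy *difference*, inside Newman's exponential moment. Only $\lfloor\delta N\rfloor$ rows of $T$ then enter, and the cost of dilution simply adds to the noise of the fully connected model.

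Section 2 proves Theorem 1 up to a bound on the rows of $T$ (Proposition 4), which is established in Section 3. Section 4 treats weighted and nonsymmetric connections. The proofs use none of the results cited above.

## 2. PROOF OF THEOREM 1

Set $k\equiv\lfloor\delta N\rfloor$. We may assume $k\ge1$, since otherwise the right-hand side of (1.3) is negative. Fix an index $\mu$ and a set $I$ with $|I|=k$. Reversing the spins in $I$ changes the sign of exactly those terms of (1.1) that have one index in $I$ and the other outside. Hence

$$
\Delta\equiv H_N(\xi^\mu_I)-H_N(\xi^\mu)=\frac4{pN}\sum_{i\in I}\sum_{j\notin I}M_{ij}T_{ij}\xi_i^\mu\xi_j^\mu .
\tag{2.1}
$$

Write $\bar\Delta\equiv\mathbb E_M\Delta$. We shall bound the expectation of $e^{-3\Delta}$ on the event

$$
\mathscr G\equiv\Big\{\sum_{j\ne i}T_{ij}^2\le\tfrac{16}{15}\,mN\ \text{ for all } i=1,\dots,N\Big\}.
\tag{2.2}
$$

This event depends only on the patterns, and it is the same for all $\mu$ and $I$. The scalar inequality announced in the introduction is the second part of the following lemma.

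**Lemma 1.** *Let $S$ be a sum of $n\ge1$ independent symmetric signs. For real $t$ and $0\le u<1$,*

$$
\mathbb Ee^{tS}\le e^{nt^2/2},\qquad \mathbb Ee^{uS^2/(2n)}\le(1-u)^{-1/2}.
\tag{2.3}
$$

*Proof.* The first bound follows from $\cosh t\le e^{t^2/2}$. If $z$ is an independent standard Gaussian variable, it gives

$$
\mathbb Ee^{uS^2/(2n)}=\mathbb E_z\mathbb E\,e^{z\sqrt{u/n}\,S}\le\mathbb E_ze^{uz^2/2}=(1-u)^{-1/2}.\qquad∎
$$

We average first over the graph.

**Lemma 2.** *If $m\le pN/20$, then for all patterns in $\mathscr G$,*

$$
\mathbb E_Me^{-3(\Delta-\bar\Delta)}\le e^{4.8(1-p)k}.
\tag{2.4}
$$

*Proof.* By (2.1),

$$
3(\Delta-\bar\Delta)=\sum_{i\in I}\sum_{j\notin I}(M_{ij}-p)\,x_{ij},
\qquad x_{ij}\equiv\frac{12}{pN}T_{ij}\xi_i^\mu\xi_j^\mu .
$$

Under $\mathbb P_M$ the summands are independent and centered, with variances $p(1-p)x_{ij}^2$. Their absolute values are at most $12m/(pN)\le3/5$. For $|x|\le3/5$, the inequality $r!\ge2\cdot3^{r-2}$, $r\ge2$, gives

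$$
e^x\le1+x+\frac{x^2}{2(1-|x|/3)}\le1+x+\frac58x^2 .
$$

Applying this to each summand and then using (2.2), we get

$$
\ln\mathbb E_Me^{-3(\Delta-\bar\Delta)}
\le\frac58\,p(1-p)\sum_{i\in I}\sum_{j\notin I}x_{ij}^2
\le\frac58\,p(1-p)\,\frac{144}{p^2N^2}\,k\,\frac{16}{15}mN .
$$

The right-hand side equals $96(1-p)km/(pN)$, which is at most $4.8(1-p)k$. ∎

It remains to average over the patterns, and the graph has now disappeared.

**Lemma 3.** *If $1\le m\le pN/20$, then*

$$
\mathbb E_\xi e^{-3\bar\Delta}\le e^{-11.97k+4.8pk}.
\tag{2.5}
$$

*Proof.* Replacing $M_{ij}$ by $p$ in (2.1) gives

$$
3\bar\Delta=\frac{12}N\sum_{\nu=1}^mA_\nu B_\nu,\qquad
A_\nu\equiv\sum_{i\in I}\xi_i^\mu\xi_i^\nu,\qquad
B_\nu\equiv\sum_{j\notin I}\xi_j^\mu\xi_j^\nu .
$$

The term $\nu=\mu$ contributes $12k(N-k)/N\ge12(1-\delta)k=11.97k$.

The products $\xi_i^\mu\xi_i^\nu$, with $1\le i\le N$ and $\nu\ne\mu$, are independent symmetric signs. Hence the variables $A_\nu,B_\nu$ with $\nu\ne\mu$ are all independent. Put $u\equiv144k/N\le0.36$. Applying the first bound of Lemma 1 to $B_\nu$ and the second to $A_\nu$, we find

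$$
\mathbb E_\xi e^{-12A_\nu B_\nu/N}\le\mathbb E_\xi e^{72A_\nu^2/N}\le(1-u)^{-1/2}\le e^{2u/3}=e^{96k/N}.
$$

Here we used that $-\ln(1-u)\le u+\frac{u^2}{2(1-u)}\le\frac43u$ for $0\le u\le2/5$. The product of these $m-1$ factors is at most $e^{96km/N}\le e^{4.8pk}$. ∎

The last ingredient is that $\mathscr G$ is very likely.

**Proposition 4.** *For all $N,m\ge1$, $\ \mathbb P_\xi[\mathscr G^c]\le Ne^{-N/1000}$.*

We postpone its proof to Section 3 and conclude. When Lemmas 2 and 3 are combined, $p$ drops out:

$$
\mathbb E\big[1_{\mathscr G}\,e^{-3\Delta}\big]
=\mathbb E_\xi\big[1_{\mathscr G}\,e^{-3\bar\Delta}\,\mathbb E_Me^{-3(\Delta-\bar\Delta)}\big]
\le e^{-11.97k+4.8k}=e^{-7.17k}.
\tag{2.6}
$$

By Markov's inequality, $\mathbb P[\mathscr G\cap\{\Delta\le\varepsilon N\}]\le e^{3\varepsilon N-7.17k}$. Since $1/\delta<e^6$ and $\delta N<k+1$, the number of sets $I$ is

$$
\binom Nk\le\delta^{-k}(1+\delta)^N\le e^{7k+1}.
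\tag{2.7}
$$

Let $\mathscr F$ be the complement of the intersection in (1.3), that is, the event that $\Delta\le\varepsilon N$ for some $\mu$ and some $I$ of size $k$. Summing over $\mu$ and $I$, we obtain

$$
\mathbb P[\mathscr F\cap\mathscr G]\le m\,e^{1+3\varepsilon N-0.17k}\le m\,e^{1.17}e^{-(0.17\delta-3\varepsilon)N}\le Ne^{-2\gamma N},
\tag{2.8}
$$

because $0.17\delta-3\varepsilon=2\gamma$ and $m\le N/20$. Together with Proposition 4 this yields $\mathbb P[\mathscr F]\le2Ne^{-2\gamma N}$. A final application of Markov's inequality gives

$$
\mathbb P_M\big[\mathbb P_\xi[\mathscr F]>e^{-\gamma N}\big]\le e^{\gamma N}\,\mathbb P[\mathscr F]\le2Ne^{-\gamma N},
$$

which is (1.3). ∎

## 3. BOUNDS ON THE ROWS OF $T$

*Proof of Proposition 4.* Fix $i$. The products $\xi_i^\nu\xi_j^\nu$, with $j\ne i$ and $1\le\nu\le m$, are independent symmetric signs. Thus the $T_{ij}$, $j\ne i$, are independent, and each is a sum of $m$ such signs. Markov's inequality and Lemma 1 with $u=1/16$ give

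$$
\mathbb P_\xi\Big[\sum_{j\ne i}T_{ij}^2>\tfrac{16}{15}mN\Big]
\le e^{-N/30}\prod_{j\ne i}\mathbb E_\xi e^{T_{ij}^2/(32m)}
\le\exp\Big\{-\frac N2\Big(\frac1{15}-\ln\frac{16}{15}\Big)\Big\}.
\tag{3.1}
$$

At $x=1/15$ we have $x-\ln(1+x)\ge x^2/2-x^3/3>1/500$, so the right-hand side is at most $e^{-N/1000}$. Summing over $i$ proves the proposition and completes the proof of Theorem 1. ∎

## 4. GENERALIZATIONS

The argument also covers the weighted and nonsymmetric networks discussed in Section 5 of ref. 2. The diagonal of $M$ does not appear in (2.1). Of the entries $M_{ij}$, $i>j$, we used only that they are independent with mean $p$, that $|M_{ij}-p|\le1$, and that their variance is at most $p(1-p)$. Every variable with values in $[0,1]$ and mean $p$ satisfies these two bounds, since then $M_{ij}^2\le M_{ij}$. Theorem 1 therefore holds, with the same constants, for independent weights in $[0,1]$ with common mean $p$, whether or not they are identically distributed.

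Finally, suppose that $M$ is not symmetric and that all its entries are independent, with values in $[0,1]$ and mean $p$. As observed in ref. 2, the Hamiltonian (1.1) is unchanged when $M$ is replaced by $(M+M^t)/2$. This matrix is of the type just considered, so (1.3) again holds for $1\le m\le pN/20$.
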